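# Forbidden terms and small amplifiers in attribute-efficient learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study attribute-efficient learning with membership queries and with equivalence queries. Let $C$ be a class of Boolean functions, not all constant, that is closed under fixing, renaming, adding and identifying variables, and that has a deterministic polynomial-time membership query algorithm. We determine how the query complexity of $C$ depends on the total number $n$ of variables, for randomized algorithms that are not told how many variables are relevant. Up to factors polynomial in the size of the target and its number of relevant variables, the optimal dependence is either $\log n$ or $n^d$ for a positive integer $d$. It is determined by the terms and clauses in $C$. For such classes, a counterexample of Bshouty and Hellerstein is, up to symmetry, the only obstruction to randomized attribute-efficient learning.

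For equivalence queries, we construct formulas over $\{\wedge,\vee,\oplus,\neg\}$ of size $O(\delta^{-3.24}m^{1.97})$ that reduce error $\frac12-\delta$ to error $2^{-m}$. Both exponents are below the values $3.27\ldots$ and $2$ that are optimal for read-once formulas. Over this basis we obtain formulas of size $O(n^{1.97})$ for promise majority and for combining hypotheses in the halving algorithm.

## 1 Introduction

Suppose that an unknown Boolean function of size $s$ is defined on $n$ variables but depends on only $r$ of them. What do the other variables cost the learner? We say that an algorithm has *overhead* $I(n)$ if it makes at most $P(r,s)I(n)$ queries for some polynomial $P$. It is *attribute-efficient* if $I(n)=o(n)$. The subject began with the work of Littlestone [10] and of Blum, Hellerstein, and Littlestone [2].

Bshouty and Hellerstein [6] considered projection and embedding closed (p.e.c.) classes that can be learned in polynomial time with membership queries. They showed that overhead $\log n$ is always achievable when $r$ is given. When $r$ is not given, the answer depends on the class:

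- Monotone classes still have overhead $\log n$ [2].
- Parity functions have overhead $\log n$, but only if the learner is randomized [2].
- Terms with at most one negated variable have no attribute-efficient algorithm, even a randomized one [6].

These examples leave open which classes can be handled by randomization, and which overheads can occur.

We answer both questions for p.e.c. classes that are also closed under identifying variables. Examples include parity functions, polynomials of bounded degree, and the class of terms just mentioned. Let $d$ be the largest number such that the class contains arbitrarily long terms or clauses with $d$ literals of the minority sign. We show (in Section 4) that the optimal randomized overhead is $\log n$ if $d=0$, and $n^d$ otherwise. Thus a class of this kind is attribute-efficiently learnable by a randomized algorithm unless it contains the counterexample of [6] or one of its three mirror images. Without closure under identification we determine the overhead only to within a factor of $n$, and we show that this factor can be needed.

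The main step (Section 3) is a statement about single functions. Suppose that some fixed term, and its mirror image, cannot be obtained from a satisfiable function $f$ by fixing and identifying variables. Then either $f$ is satisfied close to the all-zeros or all-ones assignment, or a random assignment of random weight satisfies $f$ with constant probability. The constant does not depend on the size of $f$ or on its number of relevant variables. The proof uses hypercontractivity, as does work on forbidden configurations in set systems [9].

In Section 5 we turn to the other question of [6], which is how simple the hypotheses of an attribute-efficient equivalence query algorithm can be. Following Bshouty et al. [5], such hypotheses are built from *amplifiers*. Bshouty and Hellerstein minimized their depth. We consider their size.

Moore and Shannon [11] showed how to reduce constant error to $2^{-m}$ with size $O(m^2)$. Valiant's construction [15] reduces error $\frac12-\delta$ to a constant with size $O(\delta^{-\alpha})$, where $\alpha=\log_{\sqrt5-1}2=3.27\ldots$. Boppana [3] proved that the exponent 2 is optimal for monotone formulas and that $\alpha$ is optimal for monotone read-once formulas. Dubiner and Zwick [8] proved that both remain optimal for read-once formulas with negations and exclusive-or gates.

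We show that both lower bounds fail once such formulas may read a variable more than once. The exponents can then be lowered to $1.97$ and $3.24$. To our knowledge, this gives the first subquadratic formulas with two-input gates for promise majority. (Subquadratic *circuits* were known; see Cook [7].) Our formulas use exclusive-or gates and do not have constant depth. We do not settle the corresponding question over $\{\wedge,\vee,\neg\}$, and we do not claim that our exponents are optimal.

## 2 Definitions

We write $\log$ for the logarithm base 2, and $V_n=\{x_1,\ldots,x_n\}$. For a class $C$, the set $C_n$ consists of its functions on $V_n$. The *weight* of an assignment is its number of ones.

A *projection* of $f$ fixes some of its variables to constants. An *embedding* renames the variables injectively, possibly adding irrelevant ones. A *minor* of $f$ replaces each variable by a constant or an unnegated variable, where several variables may be replaced by the same one (cf. [13]). A class is *minor closed* if it is p.e.c. and contains all minors of its members.

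Each class comes with representations and a size measure. As in [6], embeddings preserve size and can be applied to representations in polynomial time, and projections do not increase size. We assume nothing about the effect of identification on size.

We use the query models of Angluin [1]. The learner receives $n$, but not $r$ or $s$. A *membership query* asks for the value of the target on an assignment. An *equivalence query* proposes a hypothesis, which need not belong to $C$. If the hypothesis is wrong, the learner receives an assignment on which it is wrong. A randomized algorithm must, for every target, output the target within its stated bounds with probability at least $2/3$.

An *$(a,b)$-term* is a conjunction of $a$ unnegated and $b$ negated variables, all distinct. Let $\mathcal T(k,d)$ consist of the $(k,d)$-term, the $(d,k)$-term, and their complements.

**Definition:** The *term index* of a p.e.c. class $C$ is the largest $d\ge1$ such that, for every $k$, the class contains a member of $\mathcal T(k,d)$. It is $0$ if there is no such $d$, and $\infty$ if every $d$ has this property.

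Shorter terms are projections of longer ones. So if the index is $d<\infty$, there is a $k\ge d+1$ such that $C$ contains no member of $\mathcal T(k,d+1)$. If $1\le d<\infty$, one of the four kinds of function in $\mathcal T(k,d)$ lies in $C$ for every $k$.

Let $\mu_p$ be the distribution that sets each variable to 1 independently with probability $p$. Let $\mu_p(f)$ be the probability that $f=1$ under $\mu_p$, and put
$$\lambda(f)=\int_0^1\mu_p(f)\,dp.$$
This is the probability that $f=1$ when we choose a weight uniformly and then choose an assignment of that weight uniformly.

For $0<p<1$, the functions $\chi_S=\prod_{i\in S}\big((x_i-p)/\sqrt{p(1-p)}\big)$ form an orthonormal basis under $\mu_p$. The operator $T_\rho$ multiplies $\chi_S$ by $\rho^{|S|}$. We use the following consequence of the general hypercontractivity theorem [12, Chapter 10]. For all $0<\rho<1$ and $\eta>0$ there is a $t\in(1,2)$ such that $\|T_\rho g\|_2\le\|g\|_t$ under $\mu_p$, for every $n$, every $p\in[\eta,1-\eta]$, and every real function $g$. With $\gamma=2/t-1>0$, Hölder's inequality then gives
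$$\|T_\rho g\|_2\le\|g\|_2^{1-\gamma}\qquad\text{whenever }\|g\|_1=1.\tag{1}$$

Unless stated otherwise, a *formula* has gates from $\{\wedge,\vee,\oplus,\neg\}$ with at most two inputs. Its *size* is its number of leaves.

## 3 Functions with a forbidden term

The idea of the next lemma is as follows. Take a satisfying assignment and form a few random groups of variables around it. If a long mixed term is forbidden, some other setting of the groups must also satisfy $f$. We cannot choose which setting this is, but there are only a constant number of them, and each partly forgets the original assignment. Repeating the step spreads a distribution over the satisfying assignments until they must have constant measure.

**Lemma 1** *For all integers $k\ge d+1\ge1$ there is a $c>0$ with the following property. Let $f$ be a satisfiable function that has neither the $(k,d+1)$-term nor the $(d+1,k)$-term as a minor. Then either $f$ has a satisfying assignment with at most $d$ ones or at most $d$ zeros, or $\lambda(f)\ge c$.*

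**Proof:** Assume that every satisfying assignment has at least $d+1$ ones and at least $d+1$ zeros. Put
$$w=(4k)^{-k},\qquad \rho=\sqrt{1-\frac1{4k}},\qquad \kappa=\frac1{64k^2},\qquad v(p)=p(1-p)+\kappa .$$

**1. States.** A *state* is a pair $(\nu,p)$, where $\nu$ is a distribution on the satisfying assignments and $p\in[0,1]$. For any distribution $\nu$ on assignments, define
$$c_S=\mathbf E_{x\sim\nu}\prod_{i\in S}(x_i-p),\qquad \Phi(\nu,p)=\Big(\sum_S c_S^2\,v(p)^{-|S|}\Big)^{1/2}.$$

The quantity $\Phi$ is the norm of a density. Let $\tau=(1+4\kappa)^{-1/2}$. Draw $x$ from $\nu$, and independently replace each bit by a fair coin with probability $1-\tau$. Let $g$ be the density of the result with respect to $\mu_{\bar p}$, where $\bar p=\tau p+(1-\tau)/2$. Since $\bar p(1-\bar p)=\tau^2v(p)$, the coefficient of $\chi_S$ in $g$ is $c_Sv(p)^{-|S|/2}$. Hence
$$\Phi(\nu,p)=\|g\|_2,\qquad \|g\|_1=1.$$
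Both $\bar p$ and $1-\bar p$ are at least $(1-\tau)/2$. So (1) applies to $g$, with a $\gamma$ that depends only on $k$.

**2. Moves.** We define the moves from a state with $p\le\frac12$. If $p>\frac12$, exchange the roles of 0 and 1 and replace $p$ by $1-p$, make the move, and exchange back. The exchange preserves $\Phi$, $\lambda$, and our assumptions on $f$.

Fix $u\in[\frac1{4k},\frac1{2k}]$ and draw $x$ from $\nu$. Treat the variables independently as follows.

- A variable that is 1 in $x$ is placed uniformly in one of $Y_1,\ldots,Y_{d+1}$.
- A variable that is 0 in $x$ is placed in $Z_j$ with probability $u$, for $j=1,\ldots,k$, and in no group with probability $1-ku$.

For $A\subseteq\{1,\ldots,d+1\}$ and $B\subseteq\{1,\ldots,k\}$, let $x^{A,B}$ be 1 exactly on the groups $Y_j$ with $j\in A$ and $Z_j$ with $j\in B$. The pair in which $A$ is full and $B$ is empty gives $x$ itself. Call all other pairs *nontrivial*.

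If all the $Y_j$ are nonempty, then $f(x^{A,B})=1$ for some nontrivial pair. Indeed, if some $Z_j$ is empty, take $A$ full and $B=\{j\}$. Otherwise, identify the variables within each group and fix the remaining variables to 0. If no nontrivial pair satisfied $f$, this minor would be the $(d+1,k)$-term.

Let $E_{A,B}$ be the event that all the $Y_j$ are nonempty and $f(x^{A,B})=1$. Call $(u,A,B)$ *available* if the pair is nontrivial and $\Pr[E_{A,B}]\ge w$. Since $x$ has at least $d+1$ ones, all the $Y_j$ are nonempty with probability at least $k^{-k}$. There are at most $4^k$ pairs. Therefore, for every $u$, some $(u,A,B)$ is available.

For an available triple, put
$$a=\frac{|A|}{d+1},\qquad b=|B|u,\qquad \theta=a-b,\qquad q=pa+(1-p)b.$$
Let $\tilde\nu$ be the distribution of $x^{A,B}$, and let $\nu'$ be its distribution conditioned on $E_{A,B}$. The corresponding *move* leads to the state $(\nu',q)$.

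**3. The effect of a move on $\Phi$.** Given $x$, the bits of $x^{A,B}$ are independent, and bit $i$ has mean $q+\theta(x_i-p)$. So the moments of $\tilde\nu$ about $q$ are $\theta^{|S|}c_S$.

If $B$ is empty then $0\le\theta\le d/(d+1)$. Otherwise $-\frac12\le\theta\le1-\frac1{4k}$. In both cases $|\theta|\le\rho^2$. Also,
$$q(1-q)\ge p(1-p)\big(a(1-b)+b(1-a)\big)\ge|\theta|\,p(1-p).$$
It follows that
$$\theta^2v(p)\le\rho^2v(q).\tag{2}$$
Comparing coefficients gives $\Phi(\tilde\nu,q)\le\|T_\rho g\|_2$. We have $\nu'\le\tilde\nu/w$ pointwise, and the same inequality holds for the corresponding densities of Step 1. By (1),
$$\Phi(\nu',q)\le\frac1w\,\Phi(\nu,p)^{1-\gamma}.$$
Consequently, along any infinite sequence of moves, all but finitely many states satisfy $\Phi\le M$, where $M=2w^{-1/\gamma}$.

**4. Choosing the moves.** Call a move *shrinking* if $B$ is empty. Start at any state. Make a shrinking move whenever one is available, and otherwise make any available move.

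When $p\le\frac12$, a shrinking move has $q\le p$. It also deletes a nonempty group $Y_j$, so it lowers the largest weight in the support of the distribution. The symmetric statement holds when $p>\frac12$. Hence at most $n$ shrinking moves occur in succession. We therefore reach a state $(\nu,p)$ with $\Phi(\nu,p)\le M$ at which no shrinking move is available. By symmetry, assume $p\le\frac12$.

**5. The measure of $f$.** At this state, for every $u$ some triple with $B\ne\emptyset$ is available. For such a triple $\frac1{8k}\le q\le\frac34$. Thus $q(1-q)\ge\frac1{16k}$, and so $\kappa\le(1-\rho^2)q(1-q)$. Together with (2), this gives $\theta^2v(p)\le q(1-q)$. The density $h$ of $\tilde\nu$ itself, with respect to $\mu_q$, therefore satisfies
$$\|h\|_2^2=\sum_S\frac{\theta^{2|S|}c_S^2}{(q(1-q))^{|S|}}\le\Phi(\nu,p)^2\le M^2 .$$
By the Cauchy–Schwarz inequality, $w\le\mathbf E_{\mu_q}[hf]\le M\sqrt{\mu_q(f)}$.

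Some fixed pair $(A,B)$ with $B\neq\emptyset$ is available for a set of values $u$ of measure at least $4^{-k}/(4k)$. For this pair, $q$ is an affine function of $u$ with slope at least $\frac12$. Hence
$$\lambda(f)\ge\frac{4^{-k}}{8k}\Big(\frac wM\Big)^2.\qquad\Box$$

If only projections are forbidden, a larger set of assignments has to be examined.

**Lemma 2** *Let $k\ge d+1\ge1$. Let $f$ be a satisfiable function on $V_n$ that has neither the $(k,d+1)$-term nor the $(d+1,k)$-term as a projection. Choose $x$ uniformly. With probability at least $4^{-k}$, for some $j\in\{0,\ldots,n\}$, there is a satisfying assignment that agrees with $x$ on the first $j$ variables and has at most $d$ ones or at most $d$ zeros among the rest.*

**Proof:** Call a prefix *alive* if it extends to a satisfying assignment. The next position is *forced* if only one value keeps the prefix alive. Reveal the bits of $x$ in order. Stop when the prefix dies, is complete, or contains $k$ positions forced to the same value. Fewer than $2k$ forced positions are met. So with probability at least $4^{-k}$ we stop at a prefix that is alive.

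If this prefix is complete, we are done. Otherwise suppose, by symmetry, that $k$ positions were forced to 1. Extend the prefix to a satisfying assignment $y$ by setting every later unforced position to 1. Then all later zeros of $y$ are forced.

Leave any set of forced positions free, and fix the other variables as in $y$. The resulting projection is a term, because the first disagreement with $y$ kills the prefix. Since the $(k,d+1)$-term is forbidden, $y$ has at most $d$ later zeros. $\Box$

## 4 Randomized learning when $r$ is unknown

We begin with a lower bound. It is the argument of [6, Theorem 3] in a slightly more general form.

**Lemma 3** *Suppose that $C_n$ contains a constant function, together with $m$ functions that differ from it on pairwise disjoint nonempty sets of assignments. Then the query bound of any randomized membership query algorithm for $C$ is at least $m/3$ on the constant target.*

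**Proof:** Let $q$ be the bound. Call a run on the constant target *successful* if it outputs that target after at most $q$ queries. Fix one of the $m$ functions, $f$. A successful run that avoids the set belonging to $f$ is also a run on target $f$ with an incorrect output. Such runs have probability at most $1/3$. So with probability at least $1/3$, the run is successful and queries the set belonging to $f$. Summing over the $m$ disjoint sets gives $q\ge m/3$. $\Box$

The next lemma is a randomized form of the reduction of Blum et al. [2] from attribute-efficient learning to recognizing constant functions. A *constancy test* for $C$ is a polynomial-time membership query procedure that, given a nonconstant function in $C$, finds two assignments with different values with probability at least some constant $c>0$.

**Lemma 4** *Let $C$ be a p.e.c. class that is learned by a deterministic polynomial-time algorithm $\mathcal A$ with at most $Q(n,s)$ membership queries. Suppose $C$ has a constancy test that makes at most $T(n)$ queries, where $Q$ and $T$ are non-decreasing. Then $C$ has a polynomial-time randomized algorithm that makes*
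$$O\big(T(n)\,t\log(t+1)+r\log n\big)$$
*membership queries, where $t=(r+1)Q(r+1,s)$.*

**Proof:** Let $f$ be the target. Start with $R=\{x_1\}$ and repeat the following steps.

1. Run $\mathcal A$ on the projection of $f$ that sets the variables outside $R$ to 0. Let $h$ be its output.
2. For each query $a$ made by $\mathcal A$, test the projection $f_a$ that sets $R$ according to $a$. For the $i$th projection tested in the entire run, repeat the test $\lceil c^{-1}\ln(6i^2)\rceil$ times.
3. If some $f_a$ is found to take two values, use binary search between the two assignments to find a relevant variable outside $R$. Add it to $R$ and return to Step 1. Otherwise output $h$.

There are at most $r+1$ rounds, and $|R|\le r+1$ throughout. So at most $t$ projections are tested, which gives the query bound. The probability that some nonconstant projection passes its tests is at most $\sum_i1/(6i^2)<1/3$.

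Suppose that all the $f_a$ in the last round are constant. Fix any assignment $b$ to the variables outside $R$. The projection $f_b$ belongs to $C$, and it gives the same answers to the queries of $\mathcal A$ as the projection used in Step 1. Hence $\mathcal A$ outputs $h$ on $f_b$, and so $f_b=h$. Since $b$ was arbitrary, $f=h$. $\Box$

We can now determine the overhead of a minor closed class.

**Theorem 1** *Let $C$ be a minor closed class that contains a nonconstant function and has a deterministic polynomial-time membership query algorithm. Then its term index $d$ is finite. Put*
$$I_C(n)=\begin{cases}\log n&\text{if } d=0,\\ n^d&\text{if } d\ge1.\end{cases}$$
*There is a polynomial-time randomized membership query algorithm for $C$ with overhead $I_C(n)$. Every randomized membership query algorithm for $C$, whatever its running time, has overhead $\Omega(I_C(n))$.*

**Proof:** Suppose that the term index is at least $e\ge1$. By symmetry, assume that $C$ contains the $(k,e)$-term for all $k$. Then $C_n$ contains the constant 0 and the $\binom ne$ different $(n-e,e)$-terms. Each of these terms is satisfied by a single assignment, and the assignments are distinct. By Lemma 3, the constant target requires $\binom ne/3$ queries.

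This target has $r=0$, and its size does not depend on $n$. So every algorithm has overhead $\Omega(n^e)$. As $C$ has a polynomial-time algorithm, $d$ is finite. This also proves the lower bound when $d\ge1$.

A nonconstant function has a literal as a projection. So $C_n$ contains $n$ literals of equal size, and distinguishing them takes $\log n-O(1)$ queries. This proves the lower bound when $d=0$.

For the upper bound, choose $k\ge d+1$ such that $C$ contains no member of $\mathcal T(k,d+1)$. Consider the test that queries all assignments with at most $d$ ones or at most $d$ zeros, and one random assignment of uniformly random weight. It makes $O(n^d)$ queries.

Let $f\in C$ be nonconstant, and let $f'$ be whichever of $f$ and $\neg f$ vanishes on the all-zeros assignment. Then $f'$ is satisfiable. Because $C$ is minor closed, $f'$ has neither of the minors in Lemma 1. So the test finds a satisfying assignment of $f'$ with probability at least $c$. It is therefore a constancy test, and Lemma 4 completes the proof. $\Box$

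Every value of $d$ occurs. The terms with at most $d$ negated variables, together with the constants, form a minor closed class of index $d$. To learn it, search the assignments with at most $d$ zeros for a satisfying one, and then flip each bit in turn.

Let $D$ be this class for $d=1$. It is the counterexample of [6]. Its *mirror images* are obtained by negating all inputs, the output, or both.

**Corollary 1** *For a class $C$ as in Theorem 1, the following are equivalent.*

1. *$C$ has a randomized membership query algorithm with overhead $o(n)$.*
2. *$C$ has a polynomial-time randomized membership query algorithm with overhead $\log n$.*
3. *$C$ contains neither $D$ nor any of its three mirror images.*

The next theorem shows what remains true without closure under identification.

**Theorem 2** *Let $C$ be a p.e.c. class with a deterministic polynomial-time membership query algorithm. Its term index $d$ is finite, and it has a polynomial-time randomized algorithm with overhead $n^{d+1}$. If $d\ge1$, every randomized algorithm for it has overhead $\Omega(n^d)$. There is such a class with $d=0$ for which every randomized algorithm has overhead $\Omega(n)$.*

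**Proof:** The finiteness of $d$ and the lower bound in Theorem 1 did not use identification. Lemma 2, applied to $f'$ as above, gives a constancy test with $O(n^{d+1})$ queries. Lemma 4 then gives the upper bound.

For the last statement, take the functions "exactly $j$ of the variables in $S$ are 1," for all sets $S$ and integers $j$. This class is p.e.c. To learn it, query a maximal chain from the all-zeros to the all-ones assignment. If the target is satisfiable, the chain contains a satisfying assignment. Flipping its bits one at a time reveals $S$, and hence $j$.

Every function in the class is symmetric in its relevant variables, so $d=0$. The $n+1$ satisfiable functions with $S=V_n$ have disjoint sets of satisfying assignments, and Lemma 3 applies. $\Box$

## 5 Equivalence query learning with subquadratic hypotheses

The halving algorithm proposes the majority vote of the functions that are still consistent. Bshouty et al. [5] observed that an amplifier applied to a sample of these functions serves nearly as well. In this section we construct smaller amplifiers. As in [6], we do not bound the time needed to sample consistent functions.

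**Definition:** A formula is a *$(\delta,m)$-amplifier* if the following holds for both $b=0$ and $b=1$. Whenever its variables are independent and each equals $b$ with probability at least $\frac12+\delta$, its output equals $b$ with probability at least $1-2^{-m}$.

We first solve a worst-case version of the problem. Call a formula *$K$-robust* if, for both values of $b$, it outputs $b$ whenever fewer than $K$ of its variables differ from $b$. An AND of $K$ disjoint ORs, each of $K$ variables, is $K$-robust and has size $K^2$. No monotone formula does better (see the proof of Theorem 5).

Our construction starts with a monotone formula that is slightly more robust for one value than for the other. A small subformula guesses $b$, and exclusive-or gates turn the stronger side toward the guess. A wrong guess exposes the weaker side, but the errors spent on corrupting the guess make up the difference.

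The weights below come from a dissection of an $11\times10$ rectangle into six squares. The correspondence between dissections and networks is due to Brooks et al. [4]. Encoding bits by their exclusive-or with another bit is a familiar device in counting formulas [14].

**Lemma 5** *For every $K$ there is a $K$-robust formula of size $O(K^{1.965})$.*

**Proof:** Let
$$G(y_1,\ldots,y_6)=(y_1\vee y_2)\wedge\big(y_3\vee(y_4\wedge(y_5\vee y_6))\big),$$
and give its variables the weights $5,5,6,4,2,2$. If $G=1$, the variables equal to 1 have total weight at least $5+\min(6,4+2)=11$. If $G=0$, the variables equal to 0 have total weight at least $\min(5+5,\ 6+4,\ 6+2+2)=10$.

Let $X_1,\ldots,X_6$ and $S$ be formulas on disjoint sets of variables, with robustness $5j,5j,6j,4j,2j,2j$ and $j$ respectively. Define
$$F=S\oplus G(X_1\oplus S,\ldots,X_6\oplus S),$$
where all seven copies of $S$ use the same variables. We claim that $F$ is $11j$-robust. Call a variable or formula *wrong* if its value differs from $b$, and suppose that $F$ is wrong.

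- If $S$ is not wrong, then $G=1$, and $X_i\oplus S=1$ exactly when $X_i$ is wrong. The wrong $X_i$ have total weight at least 11, so at least $11j$ variables are wrong.
- If $S$ is wrong, then $G=0$, and $X_i\oplus S=0$ exactly when $X_i$ is wrong. The $X_i$ contain at least $10j$ wrong variables, and $S$ contains at least $j$ more.

This proves the claim. For $j=1$ it already gives an 11-robust formula of size $110+7=117<11^2$.

Let $L(K)$ be the least size of a $K$-robust formula. With $j=\lceil K/11\rceil$, we have
$$L(K)\le L(6j)+2L(5j)+L(4j)+2L(2j)+7L(j).$$
For $\beta=1.965$,
$$6^\beta+2\cdot5^\beta+4^\beta+2\cdot2^\beta+7<33.82+47.28+15.25+7.82+7=111.17,$$
while $11^\beta>111.25$. Choose $K_0$ so that every $K>K_0$ satisfies $6j<K$ and $111.17\,j^\beta\le K^\beta$. Choose $c$ so that $K^2\le cK^\beta$ for $K\le K_0$. Induction gives $L(K)\le cK^\beta$ for all $K$. $\Box$

The same device improves the first stage of amplification. The *advantage* of a random bit is the probability that it equals $b$ minus the probability that it does not.

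**Lemma 6** *For every $0<\delta\le\frac14$ there is a formula of size $O(\delta^{-3.24})$ with the following property, for both values of $b$. If its variables are independent and each has advantage at least $2\delta$, then its output has advantage at least $1/25$.*

**Proof:** Let
$$W(z,y_1,y_2,y_3)=y_3\oplus\Big((z\oplus y_3)\wedge\big((y_1\oplus y_3)\vee(y_2\oplus y_3)\big)\Big).$$
This formula reads $y_3$ four times and each other variable once. Checking the two values of $y_3$ shows that $W=1$ exactly when $2z+y_1+y_2+y_3\ge3$. In particular, $W$ computes a monotone self-dual function. If its inputs are independent, with advantages $a_0,a_1,a_2,a_3$, then its output has advantage
$$\tfrac14\big(3a_0+a_1+a_2+a_3+a_1a_2a_3-a_0(a_1a_2+a_1a_3+a_2a_3)\big).\tag{3}$$
By monotonicity, (3) is non-decreasing in each argument.

For $0<a\le1/25$ we define a formula $P_a$ with advantage at least $a$. If $a\le2\delta$, let $P_a$ be a single variable. Otherwise let
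$$P_a=W(P_{0.88a},\,P_{0.538a},\,P_{0.538a},\,P_{0.286a}),$$
with the four arguments on disjoint sets of variables. By induction and (3), the advantage of $P_a$ is at least $1.0005a-a^3/4\ge a$.

We claim that $P_a$ has size at most $(2a/\delta)^{3.24}$ whenever $a\ge\delta/2$. This is clear if $a\le2\delta$. Otherwise all four recursive parameters exceed $\delta/2$, and the claim follows by induction from
$$0.88^{3.24}+2(0.538)^{3.24}+4(0.286)^{3.24}<0.6610+0.2685+0.0694<1.$$
So $P_{1/25}$ is the required formula. $\Box$

**Theorem 3** *For all $0<\delta\le\frac14$ and all integers $m\ge1$ there is a $(\delta,m)$-amplifier over $\{\wedge,\vee,\oplus,\neg\}$ of size $O(\delta^{-3.24}m^{1.97})$.*

**Proof:** Let $F$ be the $m$-robust formula of Lemma 5, and let $N=O(m^2)$ be its number of variables.

Start with the formula of Lemma 6, and repeatedly take the majority of three copies on disjoint variables. Each round multiplies the size by at most 5 and changes the error bound from $\epsilon$ to $3\epsilon^2-2\epsilon^3$. A constant number of rounds brings the error below $1/6$. After that, each round at least squares $3\epsilon$. We obtain a formula $P$ of size $O(\delta^{-3.24})(\log 2N)^{O(1)}$ with error at most $1/(2N)$.

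Replace the $N$ variables of $F$ by copies of $P$ on disjoint variables, using the same copy for all occurrences of a variable. The output can be wrong only if at least $m$ copies are wrong. This has probability at most $\binom Nm(2N)^{-m}\le2^{-m}$. The size is $O(\delta^{-3.24}m^{1.965})(\log 2N)^{O(1)}$, which is $O(\delta^{-3.24}m^{1.97})$. $\Box$

The next corollary follows by the usual sampling argument [5, 15].

**Corollary 2** *Let $\mathcal D$ be a distribution on Boolean functions on $V_n$, and let $0<\delta\le\frac14$. There are a formula $g$ of size $O(\delta^{-3.24}n^{1.97})$ and functions $f_1,\ldots,f_z$ in the support of $\mathcal D$ with the following property. For every $x$ and $b$, if $\Pr_{f\sim\mathcal D}[f(x)=b]\ge\frac12+\delta$, then $g(f_1(x),\ldots,f_z(x))=b$.*

**Proof:** Let $g$ be a $(\delta,n+1)$-amplifier, and draw the $f_i$ independently from $\mathcal D$. Each of the $2^n$ assignments violates the conclusion with probability at most $2^{-n-1}$. So some choice works for all of them. $\Box$

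If $\mathcal D$ is uniform on $x_1,\ldots,x_n$, we get a formula of size $O(n^{1.97})$ for promise majority: it is 0 on weights at most $n/3$ and 1 on weights at least $2n/3$. More generally, a probabilistic formula of size $L$ with error at most $1/3$ can be replaced by a deterministic formula of size $O(n^{1.97}L)$.

**Theorem 4** *For any class $C$ and any $0<\delta\le\frac14$, there is an equivalence query algorithm that learns $C_n$ with at most*
$$1+\frac{\log|C_n|}{\log(2/(1+2\delta))}$$
*queries. Its hypotheses have the form $g(f_1,\ldots,f_z)$, where the $f_i$ belong to $C_n$ and $g$ is a formula over $\{\wedge,\vee,\oplus,\neg\}$ of size $O(\delta^{-3.24}n^{1.97})$.*

*If $C$ is projection closed and $C_n$ has at most $2^{\mathrm{poly}(n,s)}$ functions of size at most $s$, then there is also an algorithm with overhead $\log n$ whose hypotheses have this form, with $g$ of size $O(n^{1.97})$.*

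**Proof:** Let $H$ be the set of functions in $C_n$ that are consistent with the counterexamples so far. Propose the hypothesis given by Corollary 2 for the uniform distribution on $H$. At any counterexample, less than a $\frac12+\delta$ fraction of $H$ has the correct value. So each counterexample shrinks $H$ by at least this factor, which proves the first statement.

For the second, take $\delta=\frac14$ and use doubling, as in [6]. For $j=1,2,4,\ldots$, start with the set $H$ of functions that have size at most $j$ and at most $j$ relevant variables. Then $|H|\le n^j2^{\mathrm{poly}(j)}$. After $\mathrm{poly}(j)\log n$ queries, either a hypothesis is correct or $H$ is empty. The latter cannot happen once $j\ge\max(r,s)$. $\Box$

Bshouty and Hellerstein used the single variables $x_1,\ldots,x_n$ as their test case for simple hypotheses. By Theorem 4, for every fixed $\epsilon>0$ this class can be learned with $(1+\epsilon)\log n+1$ queries and hypotheses of size $O(n^{1.97})$. We end by showing that monotone hypotheses of the same size need $\Omega(n^{0.015})$ queries. The proof uses the length–width inequality of Moore and Shannon [11].

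**Theorem 5** *If a deterministic equivalence query algorithm learns the class $\{x_1,\ldots,x_n\}$ using hypotheses that are formulas over $\{\wedge,\vee\}$ of size at most $L$, then it makes more than $(n-2)/\sqrt L$ queries in the worst case.*

**Proof:** For such a formula $F$, let $\ell_1(F)$ be the least number of ones in a satisfying assignment. Let $\ell_0(F)$ be the least number of zeros in a falsifying assignment. If $F=F'\wedge F''$, then $\ell_1(F)\le\ell_1(F')+\ell_1(F'')$ and $\ell_0(F)=\min(\ell_0(F'),\ell_0(F''))$. The dual statements hold for $\vee$. By induction, $\ell_0(F)\ell_1(F)$ is at most the size of $F$.

Thus every hypothesis has a satisfying assignment with at most $\sqrt L$ ones, or a falsifying assignment with at most $\sqrt L$ zeros. The adversary returns this assignment as a counterexample, which rules out at most $\sqrt L$ targets. After at most $(n-2)/\sqrt L$ queries, two targets are still consistent with all the answers. $\Box$
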